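\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Sharp Rank Bounds for Nearly Anti-commuting Solutions\\
of the Yang-Baxter-like Matrix Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nonsingular complex matrix $A$, no nonzero solution of $AXA=XAX$ anti-commutes with $A$. We ask how small the rank of $AX+XA$ can be. For every square $A$ and every solution $X$, it is at least one third of the rank of $A^3X$, and neither the constant nor the exponent can be improved. For a generic $n\times n$ matrix $A$, for instance one whose eigenvalues are distinct primes, its minimum over the solutions of rank $\rho\le n$ is exactly $\min\{\rho,\lceil\rho/2\rceil+2\}$. For every nonsingular $A$ with distinct eigenvalues, we find its minimum over the nonsingular solutions to within $2$.
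\end{abstract}

\section{Introduction}

The {\em Yang-Baxter-like matrix equation}
\begin{equation}\label{yb}
AXA=XAX,
\end{equation}
in which $A$ is a given $n\times n$ complex matrix, takes its name from the equation of Yang \cite{yang} and Baxter \cite{baxter}. It is also the defining relation of the braid group $B_3$. Its full solution set is hard to describe, so it is often studied together with a linear side condition.

Solutions with $AX=XA$ are treated in \cite{dd,swj}. Djordjevi\'c, Din\v{c}i\'c and Djuri\'c \cite{ddd} prescribe an arbitrary value of $AX-XA$, for matrices $A$ of which some higher power is a nonzero multiple of $A^2$. Nonsingular $A$ and $X$ satisfying (\ref{yb}) form a representation of $B_3$. Tuba and Wenzl \cite{tw} classified the irreducible ones for $n\le5$, and Le Bruyn \cite{lb} gave dense parametrizations in higher dimensions.

Our starting point is the work of Abdalrahman, Zhu, Ding and Huang \cite{azdh} on solutions with $AX=-XA$. They prove that $X=0$ is the only such solution if $A$ is nonsingular \cite[Theorem 3.3]{azdh}, and that in general such a solution vanishes outside the nilpotent block of $A$ \cite[Theorem 3.9]{azdh}. For an arbitrary solution $X$, we write throughout
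\[
E=AX+XA,\qquad r=\rank E,\qquad \rho=\rank X .
\]
For nonsingular $A$, their theorem says that $r\ge1$ whenever $\rho\ge1$. We know of no stronger bound in the literature, and our task is to find how far this one can be improved. The quadratic equation is essential here. If $A=\diag(\mu_1,\ldots,\mu_n)$ with distinct $\mu_i>0$, then the Cauchy matrix $[1/(\mu_i+\mu_j)]$ is nonsingular, yet its anti-commutator with $A$ has rank one.

We show that $3r\ge\rank A^3X$ for every $A$, which contains both of the quoted theorems. For nonsingular $A$ this reads $r\ge\rho/3$. All cases of equality come from one pair of $3\times3$ matrices, and the bound rises to $r\ge\rho/2$ unless three distinct eigenvalues of $A$ have the same cube. The main result, Theorem \ref{main}, gives the exact answer for generic $A$: the pairs $(\rho,r)$ that occur are precisely the pairs of nonnegative integers with
\begin{equation}\label{range}
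\varphi(\rho)\le r\le\rho\le n,\qquad\mbox{where}\quad
\varphi(\rho)=\min\{\rho,\ \lceil\rho/2\rceil+2\}.
\end{equation}
The generic matrices form a Zariski open set, which contains every matrix whose eigenvalues are distinct primes.

Our approach is to encode a solution, together with the null space of $E$, in a structured matrix pencil equivalent to $\lambda I-A^{-1}$. The term $+2$ comes from a linear relation among the values of its determinant at roots of unity. For the matching construction, we choose the pencil so that its determinant is linear in the free parameters. This device is borrowed from companion matrices and from the block minimal bases pencils of Dopico, Lawrence, P\'erez and Van Dooren \cite{dlpv}; the work lies in carrying it out within the structure that (\ref{yb}) imposes.

Section 2 introduces the pencils and derives the linear relation. Section 3 contains the lower bounds, the construction and the main theorem. Two examples follow in Section 4, and Section 5 concludes.

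\section{Preliminary Results}

We write $N(\cdot)$ and $R(\cdot)$ for null space and range, and put $\zeta=e^{2\pi i/3}$ and $\Omega=\{1,\zeta,\zeta^2\}$. We call $(A,X)$ a {\em nonsingular pair} if both matrices are nonsingular and (\ref{yb}) holds. Equation (\ref{yb}) and the numbers $r,\rho$ are unchanged by simultaneous similarity, and by multiplying $A$ and $X$ by the same nonzero scalar.

The first lemma is a routine reduction to nonsingular pairs; for the invariance of $N(X)$, see also \cite[Lemma 3.4]{ma}.

\begin{lemma}\label{split}
If $A$ is nonsingular and $X$ solves (\ref{yb}), then $\C^n=R(X)\oplus N(X)$, both summands are invariant under $A$ and $X$, and the restrictions to $R(X)$ form a nonsingular pair. In particular, $r\le\rho$.
\end{lemma}

\begin{proof}
If $X\xi=0$, then $AXA\xi=XAX\xi=0$, so $XA\xi=0$. From $AX=XAXA^{-1}$ we get $AR(X)=R(X)$. Hence $XR(X)=R(XAX)=R(AXA)$ has dimension $\rho$, so $X$ is nonsingular on $R(X)$. This gives the direct sum. Finally, $E$ vanishes on $N(X)$.
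\end{proof}

For a nonsingular pair, put $U=AX$, $V=XA$ and $D=AXA=XAX$. Then $E=U+V$ and
\begin{equation}\label{rel}
DU=VD,\quad DV=UD,\quad U^3=V^3=D^2,\quad A=U^{-1}D,\quad X=DU^{-1}.
\end{equation}
Thus $D$ commutes with $E$, and $D^2$ commutes with $A$ and $X$. We call the pair {\em normalized} if $D^2=I$. Conversely, any $U,D$ with $U^3=D^2=I$ define a normalized pair by the last two formulas of (\ref{rel}), and then $E=U+DUD$. This is the standard passage from $B_3$ to the modular group; see \cite[Section 1]{tw}.

The following pair will play a special role:
\begin{equation}\label{tet}
A_0=\begin{bmatrix}0&-1&0\\0&0&1\\1&0&0\end{bmatrix},\quad
X_0=\begin{bmatrix}0&1&0\\0&0&-1\\1&0&0\end{bmatrix},\quad
A_0X_0+X_0A_0=\begin{bmatrix}0&0&2\\0&0&0\\0&0&0\end{bmatrix}.
\end{equation}
Here $U_0=A_0X_0$ permutes the standard basis cyclically, $e_0\mapsto e_1\mapsto e_2\mapsto e_0$, and $A_0X_0A_0=X_0A_0X_0=D_0=\diag(1,-1,1)$. The characteristic polynomial of $A_0$ is $\lambda^3+1$. The matrices $-A_0$ and $-X_0$ generate the rotation group of a regular tetrahedron.

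\begin{lemma}\label{L}
For a nonsingular pair of order $n$, let
\[
L=\{\xi\in N(E):U\xi\in N(E)\}.
\]
Then $\dim L\ge n-2r$, and the sum $T=L+UL+U^2L$ is direct and invariant under $A$ and $X$. The restricted pair on $T$ is similar to $(A_0\otimes Z,X_0\otimes Z)$ for a nonsingular matrix $Z$ of order $\dim L$.
\end{lemma}

\begin{proof}
The space $L$ is the intersection of two subspaces of codimension $r$, which gives the inequality. Since $N(E)$ is invariant under $D$,
\begin{equation}\label{anti}
DU\xi=VD\xi=-UD\xi\qquad\mbox{for }\xi\in N(E).
\end{equation}
It follows that $DL=L$, and that $DU^i\xi=(-1)^iU^iD\xi$ for $\xi\in L$ and $i=0,1,2$.

For $\xi\in L$ we have $V^2\xi=-VU\xi=U^2\xi$, so $EU^2\xi=U^3\xi+V^3\xi=2D^2\xi$. Suppose that $\xi_0+U\xi_1+U^2\xi_2=0$ with $\xi_i\in L$. Applying $E$ gives $\xi_2=0$, and applying $EU$ then gives $\xi_1=0$. So the sum is direct.

Choose an operator $Z$ on $L$ with $Z^3=D|_L$, which is possible since $D$ is nonsingular. Identify $\C^3\otimes L$ with $T$ by $e_i\otimes\xi\mapsto U^iZ^{-2i}\xi$. Since $U^3=Z^6$ on $L$, the matrices $U$ and $D$ act on $T$ as $U_0\otimes Z^2$ and $D_0\otimes Z^3$. The last two formulas of (\ref{rel}) finish the proof.
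\end{proof}

To describe the pairs with $L=0$, we introduce the row vectors
\[
v_\omega(\lambda)=\big[\,\lambda-\omega,\ \ -\omega(\lambda+\omega)\,\big],\qquad\omega\in\Omega .
\]
Consider a pencil $P(\lambda)$, not necessarily square, in which each row carries a {\em label} $\omega\in\Omega$. Suppose that its columns are divided into {\em double columns} (two adjacent columns) and {\em single columns}, each with a {\em sign} $\epsilon=\pm1$. We call $P$ {\em admissible} if a row with label $\omega$ meets
\begin{itemize}
\item each double column of sign $\epsilon$ in a constant multiple of $v_\omega(\epsilon\lambda)$, and
\item each single column of sign $\epsilon$ in a constant multiple of $\epsilon\lambda-\omega$.
\end{itemize}
Let $U$ be the diagonal matrix of the labels. Collect the constants in a vector $\xi_i$ for the $i$th double column and in a vector $\eta_j$ for the $j$th single column. Then admissibility means that
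\begin{equation}\label{pencil}
P(\lambda)=\lambda WS-UW,
\end{equation}
where $W$ has the columns $\xi_i,U\xi_i$ in place of each double column and $\eta_j$ in place of each single column. The matrix $S$ is diagonal, with entries $\epsilon,-\epsilon$ for a double column and $\epsilon$ for a single column.

Let $\mathcal P_n(\kappa)$ be the $n$-dimensional space of polynomials of degree at most $n$ whose constant term is $\kappa$ times the coefficient of $\lambda^n$. By (\ref{pencil}), an $n\times n$ admissible pencil satisfies
\begin{equation}\label{kappa}
\det P\in\mathcal P_n(\kappa),\qquad\kappa=\det(-US)\neq0,
\end{equation}
and $\kappa$ depends only on the labels and on the types and signs of the columns. Two pencils are {\em equivalent} if they differ by constant nonsingular left and right factors.

\begin{lemma}\label{corr}
{\em (i)} For a normalized pair of order $n$ with $L=0$, the pencil $\lambda I-A^{-1}$ is equivalent to an admissible pencil with exactly $2r-n$ single columns.

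{\em (ii)} Let $P$ be an $n\times n$ admissible pencil with $m$ double columns and $\deg\det P=n$. Then $P$ is equivalent to $\lambda I-A^{-1}$ for a normalized pair with $r\le n-m$.
\end{lemma}

\begin{proof}
(i) Since $U^3=I$, we may assume that $U$ is diagonal. Choose a basis $\xi_1,\ldots,\xi_{n-r}$ of $N(E)$ with $D\xi_i=\epsilon_i\xi_i$. By (\ref{anti}), $DU\xi_i=-\epsilon_iU\xi_i$. Since $N(E)\cap UN(E)=UL=0$, the vectors $\xi_i,U\xi_i$ are independent. Complete them to a basis by $n-2(n-r)$ eigenvectors $\eta_j$ of $D$. The matrix $W$ of this basis satisfies $DW=WS$ with $S$ as in (\ref{pencil}). As $A^{-1}=DU$, we obtain
\begin{equation}\label{equiv}
D(\lambda I-A^{-1})W=\lambda WS-UW .
\end{equation}

(ii) The degree condition makes $W$ nonsingular. Put $D=WSW^{-1}$, and take the normalized pair defined by $U$ and $D$. Then (\ref{equiv}) holds. If the $i$th double column has sign $\epsilon_i$, then $E\xi_i=U\xi_i+\epsilon_iDU\xi_i=0$. Hence $\dim N(E)\ge m$.
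\end{proof}

The next lemma is the source of the term $+2$ in (\ref{range}).

\begin{lemma}\label{values}
Let $P$ be a square admissible pencil with $k_+$ single columns of sign $+1$. There are an integer $e$ and a polynomial $q$ of degree at most $k_+$ such that
\[
\det P(\theta)=\det(\theta I+U)\,\theta^e q(\theta)\qquad\mbox{for all }\theta\in\Omega .
\]
\end{lemma}

\begin{proof}
For $\theta\in\Omega$, the matrix $\theta I+U$ is nonsingular, and
\[
(\theta I+U)(\theta U^2-\theta^2U)=\theta I-U .
\]
Hence the columns of $(\theta I+U)^{-1}P(\theta)$ are as follows:
\[
\begin{array}{c|cc}
&\mbox{sign }+1&\mbox{sign }-1\\ \hline
\mbox{double}&[\,\theta U^2\xi-\theta^2U\xi,\ \ -U\xi\,]&[\,-\xi,\ \ \theta\xi-\theta^2U^2\xi\,]\\
\mbox{single}&\theta(U^2\eta-\theta U\eta)&-\eta
\end{array}
\]
Without changing the determinant, we may replace the double columns by $[\theta U^2\xi,-U\xi]$ and $[-\xi,-\theta^2U^2\xi]$. After powers of $\theta$ are taken out of the columns, only the $k_+$ columns $U^2\eta-\theta U\eta$ still depend on $\theta$.
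\end{proof}

\begin{proposition}\label{hidden}
For each $s\ge2$ there is a finite list $\mathcal E_s$ of equations
\begin{equation}\label{lin}
\gamma_1p_1+\cdots+\gamma_{s-1}p_{s-1}=\gamma_0,\qquad
\gamma_j\in\Q(\zeta),\quad(\gamma_1,\ldots,\gamma_{s-1})\ne0,
\end{equation}
with the following property. If a normalized pair of order $s$ has $L=0$ and $2r-s<\min\{s,4\}$, then the coefficients of
\[
F(\lambda)=\det(\lambda I-A^{-1})=\lambda^s+p_1\lambda^{s-1}+\cdots+p_s
\]
satisfy an equation of $\mathcal E_s$.
\end{proposition}

\begin{proof}
Take the pencil $P$ of Lemma \ref{corr}(i), which has $k=2r-s$ single columns. The pencil $P(-\lambda)$ is admissible with all signs reversed. So for some $\epsilon=\pm1$, the pencil $P(\epsilon\lambda)$ has at most $\lfloor k/2\rfloor$ single columns of sign $+1$. By Lemma \ref{values}, the vector $(F(\epsilon\theta))_{\theta\in\Omega}$ lies in the subspace $M\subseteq\C^3$ spanned by
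\[
\big(\det(\theta I+U)\,\theta^{e+i}\big)_{\theta\in\Omega},\qquad0\le i\le\lfloor k/2\rfloor .
\]
Also, $p_s=\det(-DU)$ is a sixth root of unity. For given $s$ there are therefore finitely many possible triples $(p_s,\epsilon,M)$, all defined over $\Q(\zeta)$.

Fix one of them, and consider the affine map
\[
\psi:\C^{s-1}\to\C^3,\qquad(p_1,\ldots,p_{s-1})\mapsto(F(\epsilon\theta))_{\theta\in\Omega}.
\]
It suffices to show that its image is not contained in $M$, for then $\psi^{-1}(M)$ lies in a hyperplane (\ref{lin}).

If $s\ge4$, then $k\le3$ and $\dim M\le2$. The map $\psi$ is onto, because the coefficients of $\lambda,\lambda^2,\lambda^3$ are free. If $s\le3$, then $k<s$ and $k\equiv s\pmod2$ give $k\le1$, so $\dim M=1$. For $s=3$, the image of $\psi$ is a plane. For $s=2$, it is a line that misses the origin, since a monic quadratic cannot have three zeros.
\end{proof}

\section{Nearly Anti-commuting Solutions of the Yang-Baxter-like Matrix Equation}

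We begin with a bound that needs no assumption on $A$.

\begin{theorem}\label{general}
For every square matrix $A$ and every solution $X$ of (\ref{yb}),
\[
\rank A^3X\le3r\qquad\mbox{and}\qquad\rank XA^3\le3r .
\]
Equality occurs for every value of $r$. With $A^2$ in place of $A^3$, the inequalities fail for every choice of the constant.
\end{theorem}

\begin{proof}
We have $AEA=A^2XA+AXA^2$ and, by (\ref{yb}),
\[
AXE-EXA=A(XAX)-(XAX)A=A^2XA-AXA^2 .
\]
Adding these and using $A^3X=A^2E-A^2XA$, we obtain
\[
2A^3X=(2A^2-AX)E-AEA+EXA .
\]
Each of the three terms has rank at most $r$. Transposition gives the second inequality. A direct sum of $r$ copies of (\ref{tet}) gives equality in both.

For the last assertion, let $A$ be the nilpotent Jordan block of order $4$, and let $X$ have superdiagonal $(-1,1,-1)$ and zeros elsewhere. Then $AXA=XAX=A^3$ and $E=0$, but $A^2X=XA^2=-A^3\neq0$.
\end{proof}

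\begin{remark}
Let $A=\diag(J_0,J_1)$ with $J_0$ nilpotent and $J_1$ nonsingular. By Theorem \ref{general}, the second block row and the second block column of any solution each have rank at most $3r$. The case $r=0$ gives \cite[Theorem 3.9]{azdh}. The $4\times4$ solution in the proof appears as a diagonal block in \cite[Example 4.2]{azdh}, although it is missing from the list in \cite[Theorem 3.2]{azdh}.
\end{remark}

For nonsingular $A$, let $t(A)$ be the largest number of disjoint triples $\{\mu,\zeta\mu,\zeta^2\mu\}$ that can be taken from the eigenvalues of $A$, counted with algebraic multiplicity. For example, $t(A)=0$ if all eigenvalues are real.

\begin{theorem}\label{nonsing}
Let $A$ be nonsingular and let $X$ solve (\ref{yb}).

{\em (i)} We have $r\ge\rho/3$. Equality holds if and only if $(A,X)$ is simultaneously similar to
\[
\big(\diag(A_0\otimes Z,\,A'),\ \diag(X_0\otimes Z,\,0)\big)
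\]
with $Z$ and $A'$ nonsingular, where either block may be absent.

{\em (ii)} We have $r\ge(\rho-t(A))/2$.
\end{theorem}

\begin{proof}
By Lemma \ref{split}, we may apply Lemma \ref{L} to the pair on $R(X)$. With $\ell=\dim L$, this gives $\rho-2r\le\ell$ and $3\ell\le\rho$, so $r\ge\rho/3$. If $\rho=3r$, then $\ell=r$ and $T=R(X)$, which is the stated form. The converse follows from (\ref{tet}). Finally, the eigenvalues of $A_0\otimes Z$ form $\ell$ triples, so $\ell\le t(A)$. This proves (ii).
\end{proof}

We turn to the construction. Write $\Omega=\{a,b,c\}$ in any order, so that $a+b+c=0$ and $ab=c^2$. For $\omega\in\Omega$, put
\[
f_\omega=\lambda^2-\omega\lambda-\omega^2,\qquad
g_\omega=f_\omega(-\lambda),\qquad
\Pi_\omega=\spn\{\lambda^2-\omega^2,\ \lambda\}.
\]
The zeros of $f_\omega$ are $\omega(1\pm\sqrt5)/2$. Hence the six polynomials $f_\omega,g_\omega$ are pairwise coprime and have no zeros on the unit circle. Direct expansion gives
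\begin{equation}\label{ident}
\det\begin{bmatrix}v_a\\v_b\end{bmatrix}=(a-b)f_c,\qquad
af_av_a+bf_bv_b+cf_cv_c=0 .
\end{equation}
The space $\Pi_c$ contains $f_c$ and $g_c$, and it has the basis $(\lambda-a)(\lambda+b)$, $(\lambda+a)(\lambda-b)$. It contains none of the other four polynomials $f_\omega,g_\omega$. Comparing dimensions, we see that
\begin{equation}\label{onto}
\Pi_\omega\mbox{ maps onto }\C[\lambda]/(h)\quad\mbox{if }h\in\{f_{\omega'},g_{\omega'}\}\mbox{ and }\omega'\ne\omega .
\end{equation}

We also need a standard fact. Let $G$ be a $(d+1)\times d$ pencil of rank $d$ over $\C(\lambda)$. Suppose that $\alpha G=0$, where $\alpha$ is a polynomial row vector of degree $d$ whose entries have no common zero. The vector of signed maximal minors of $G$ is a nonzero rational multiple of $\alpha$. The multiplier is a polynomial because the entries of $\alpha$ are coprime, and it is constant because the minors have degree at most $d$. In particular, $G(\lambda)$ has rank $d$ at every $\lambda\in\C$. We call $\alpha$ a {\em cofactor vector} of $G$, and use the same term for $d\times(d+1)$ pencils.

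\begin{proposition}\label{build}
For every $n\ge6$ there is a number $\kappa\ne0$ such that each polynomial in $\mathcal P_n(\kappa)$ is the determinant of an $n\times n$ admissible pencil that has $\lfloor n/2\rfloor-2$ double columns and has rank at least $n-1$ at every $\lambda\in\C$.
\end{proposition}

\begin{proof}
We use admissible pencils
\[
P=\begin{bmatrix}G_n&Y\\0&H\end{bmatrix}.
\]
Here $G_n$ is a fixed $(n-3)\times(n-4)$ pencil with a cofactor vector $\alpha$, and $H$ is a fixed $3\times4$ pencil with a cofactor vector $\beta$. The block $Y$ is any admissible pencil with the row labels of $G_n$ and the column types and signs of $H$. At every $\lambda$, the rank of $P$ is at least $(n-4)+3$.

Laplace expansion along the first $n-4$ columns shows that $\det P$ is a fixed nonzero constant times $\alpha Y\beta$. As $Y$ varies, the determinants therefore fill the vector space
\[
\mathcal F_n=\sum_i\alpha_i\mathcal B_{\omega_i}.
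\]
In this sum, $\omega_i$ is the label of the $i$th row of $G_n$, and $\mathcal B_\omega$ is the space of products of an admissible row of label $\omega$ with $\beta$. By (\ref{kappa}), $\mathcal F_n\subseteq\mathcal P_n(\kappa)$ for some $\kappa\neq0$. So it suffices to arrange that $\dim\mathcal F_n\ge n$.

\medskip\noindent{\em Step 1: the block $H$.}
Take rows with labels $c,c,b$, a double column of sign $+1$, and single columns of signs $+1,-1$:
\[
H=\begin{bmatrix}v_c&0&0\\0&\lambda-c&\lambda+c\\v_b&\lambda-b&0\end{bmatrix},\qquad
\beta=\begin{bmatrix}(\lambda-b)(\lambda+c)\,w\\(b-c)(\lambda+c)f_a\\-(b-c)(\lambda-c)f_a\end{bmatrix},\qquad
w=\begin{bmatrix}c(\lambda+c)\\\lambda-c\end{bmatrix}.
\]
By (\ref{ident}), we have $v_cw=0$, $v_bw=(c-b)f_a$ and $v_aw=(c-a)f_b$. Hence $H\beta=0$. The pencil $H$ has rank $3$, and the entries of $\beta$ are cubics without a common zero, so $\beta$ is a cofactor vector.

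Multiplying $\beta$ by the rows $[\,xv_a,\ y(\lambda-a),\ z(\lambda+a)\,]$ gives
\[
\mathcal B_a=\C\,(\lambda-b)(\lambda+c)f_b+f_a\Pi_b=f_b\Pi_a+f_a\Pi_b .
\]
The second equality holds because $f_af_b\in f_a\Pi_b$, while $f_a$ and $(\lambda-b)(\lambda+c)$ span $\Pi_a$. We also note that $(\lambda-b)(\lambda+c)f_a\in\mathcal B_b$.

\medskip\noindent{\em Step 2: $n=6$.}
Take rows with labels $a,a,b$ and single columns of signs $+1,-1$:
\[
G_6=\begin{bmatrix}\lambda-a&0\\0&\lambda+a\\\lambda-b&\lambda+b\end{bmatrix},\qquad
\alpha=\big[-(\lambda+a)(\lambda-b),\ -(\lambda-a)(\lambda+b),\ \lambda^2-a^2\big].
\]
Then $\alpha$ is a cofactor vector, and its first two entries span $\Pi_c$. So $\mathcal F_6$ contains $f_a\Pi_b\Pi_c$ and $g_af_b\Pi_c$, where a product of spaces means the span of the products. The space $\Pi_b\Pi_c$ has the basis
\[
(\lambda^2-b^2)(\lambda^2-c^2),\quad\lambda(\lambda^2-b^2),\quad\lambda(\lambda^2-c^2),\quad\lambda^2 .
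\]
Thus $\mathcal F_6$ contains four independent multiples of $f_a$. By (\ref{onto}), $g_af_b\Pi_c$ maps onto $\C[\lambda]/(f_a)$. Hence $\dim\mathcal F_6\ge4+2$.

\medskip\noindent{\em Step 3: from even $n$ to $n+2$.}
We maintain three properties, all of which hold for $n=6$:
\begin{itemize}
\item the last row of $G_n$ has label $b$ or $c$;
\item the last entry $\alpha_*$ of $\alpha$ is $\lambda^2-a^2$ times a product of powers of $g_c$ and $f_b$;
\item the first entry $\alpha_1$ is $-(\lambda+a)(\lambda-b)$ times a product of powers of $g_b$ and $f_c$.
\end{itemize}
Let $\omega$ be the label of the last row. Put $(\omega',\epsilon)=(c,-1)$ if $\omega=b$, and $(\omega',\epsilon)=(b,+1)$ if $\omega=c$. Append two rows with labels $a,\omega'$ and a double column of sign $\epsilon$:
\[
G_{n+2}=\begin{bmatrix}G_n&u_*\,\omega v_\omega(\epsilon\lambda)\\0&a\,v_a(\epsilon\lambda)\\0&\omega'v_{\omega'}(\epsilon\lambda)\end{bmatrix},
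\]
where $u_*$ is the last standard basis vector of $\C^{n-3}$. Put $h=f_\omega(\epsilon\lambda)$, which is $g_b$ or $f_c$. By (\ref{ident}), $G_{n+2}$ has full column rank and is annihilated on the left by
\[
\big[\,h\alpha,\ \ f_a(\epsilon\lambda)\alpha_*,\ \ f_{\omega'}(\epsilon\lambda)\alpha_*\,\big].
\]
The last two entries are coprime to $h$, so this is a cofactor vector. Since $f_{\omega'}(\epsilon\lambda)$ is $g_c$ or $f_b$, the three properties persist.

The space $\mathcal F_{n+2}$ contains $h\mathcal F_n$. Through the new row of label $a$, it also contains $f_a(\epsilon\lambda)\alpha_*f_b\Pi_a$. The factor $f_a(\epsilon\lambda)\alpha_*f_b$ is coprime to $h$, so this space maps onto $\C[\lambda]/(h)$ by (\ref{onto}). Hence $\dim\mathcal F_{n+2}\ge n+2$.

\medskip\noindent{\em Step 4: from even $n$ to $n+1$.}
Append a row with label $b$ and a single column of sign $-1$:
\[
G_{n+1}=\begin{bmatrix}G_n&(\lambda+a)u_1\\0&\lambda+b\end{bmatrix},
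\]
where $u_1$ is the first standard basis vector of $\C^{n-3}$. Since $(\lambda+a)\alpha_1$ does not vanish at $-b$, a cofactor vector is $[\,(\lambda+b)\alpha,\ -(\lambda+a)\alpha_1\,]$. The space $\mathcal F_{n+1}$ contains $(\lambda+b)\mathcal F_n$. It also contains $(\lambda+a)\alpha_1(\lambda-b)(\lambda+c)f_a$, which does not vanish at $-b$. Hence $\dim\mathcal F_{n+1}\ge n+1$.

\medskip
For every $n\ge6$, the block $G_n$ has $\lfloor n/2\rfloor-3$ double columns, and $H$ has one.
\end{proof}

Recall that a matrix is {\em nonderogatory} if it has only one Jordan block for each eigenvalue.

\begin{theorem}\label{upper}
If $A$ is nonsingular and nonderogatory of order $n$, then (\ref{yb}) has a nonsingular solution with $r\le\varphi(n)$.
\end{theorem}

\begin{proof}
For $n\le5$ we have $\varphi(n)=n$, and we take $X=A$. Let $n\ge6$, and let $\kappa$ be as in Proposition \ref{build}. After multiplying $A$ by a scalar, we may assume that $F=\det(\lambda I-A^{-1})$ has constant term $\kappa$. Then $F=\det P$ for a pencil $P$ as in that proposition. By Lemma \ref{corr}(ii), $P$ is equivalent to $\lambda I-\tilde A^{-1}$ for a nonsingular pair $(\tilde A,\tilde X)$ with
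\[
r\le n-(\lfloor n/2\rfloor-2)=\lceil n/2\rceil+2 .
\]
The matrix $\tilde A^{-1}$ has characteristic polynomial $F$. It is nonderogatory, because $P(\lambda)$ always has rank at least $n-1$. So $\tilde A$ is similar to $A$, and the same similarity carries $\tilde X$ to the required solution.
\end{proof}

\begin{corollary}\label{within}
Let $A$ be nonsingular with $n$ distinct eigenvalues, and let $r_{\min}$ be the least value of $r$ over the nonsingular solutions of (\ref{yb}). Then
\[
\Big\lceil\frac{n-t(A)}2\Big\rceil\le r_{\min}\le\Big\lceil\frac{n-t(A)}2\Big\rceil+2 .
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{nonsing}(ii). Put $t=t(A)$. The matrix $A$ is similar to a direct sum of $t$ scalar multiples of $A_0$ and a diagonal matrix of order $n-3t$. Use (\ref{tet}) on the first $t$ blocks and Theorem \ref{upper} on the last. This gives $r\le t+\lceil(n-3t)/2\rceil+2$, which is the upper bound.
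\end{proof}

It remains to close the gap for generic matrices. Fix lists $\mathcal E_s$ as in Proposition \ref{hidden}. We call an $n\times n$ matrix $A$ {\em generic} if it has the following two properties.
\begin{itemize}
\item[(G1)] Its $n$ eigenvalues are nonzero and have pairwise distinct cubes.
\item[(G2)] For every choice of $s\ge2$ of its eigenvalues $\mu_1,\ldots,\mu_s$ and every $\sigma$ with $\sigma^{6s}=(\mu_1\cdots\mu_s)^6$, the coefficients of $\prod_{i=1}^s(\lambda-\sigma/\mu_i)$ satisfy no equation of $\mathcal E_s$.
\end{itemize}
Both properties pass to the restriction of $A$ to an invariant subspace.

\begin{lemma}\label{generic}
The generic matrices form a nonempty Zariski open subset of $\C^{n\times n}$. It contains every matrix whose eigenvalues are $n$ distinct primes.
\end{lemma}

\begin{proof}
The coefficients in (G2) are $p_j=(-\sigma)^jd_j$, where $d_j$ is the $j$th elementary symmetric function of $1/\mu_1,\ldots,1/\mu_s$. Form the product of the expressions
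\begin{equation}\label{expr}
-\gamma_0+\sum_{j=1}^{s-1}\gamma_j(-\sigma)^jd_j
\end{equation}
over all $6s$ values of $\sigma$, all equations of $\mathcal E_s$, and all sets of $s\ge2$ eigenvalues. Multiply it by $\prod_{i\ne j}(\mu_i^3-\mu_j^3)$, taken over all $n$ eigenvalues. The result is a symmetric Laurent polynomial in the eigenvalues, so it is a polynomial in the entries of $A$ divided by a power of $\det A$. A nonsingular $A$ is generic exactly when this function is nonzero. This proves openness.

Now let the eigenvalues be distinct primes. Then (G1) holds. In (G2), $\sigma$ is a zero of $x^s-u\mu_1\cdots\mu_s$, where $u$ is a sixth root of unity and hence a unit of the principal ideal domain $\mathbb Z[\zeta]$. Since $s\ge2$, some $\mu_i$ differs from $3$. This prime is square-free in $\mathbb Z[\zeta]$ and coprime to the others. By Eisenstein's criterion, $1,\sigma,\ldots,\sigma^{s-1}$ are linearly independent over $\Q(\zeta)$. All $d_j$ are positive rationals, and $\gamma_j\neq0$ for some $j\ge1$. So (\ref{expr}) is nonzero.
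\end{proof}

\begin{theorem}\label{main}
Let $A$ be a generic $n\times n$ matrix, and let $\rho$ and $r$ be nonnegative integers. There is a solution of (\ref{yb}) with $\rank X=\rho$ and $\rank(AX+XA)=r$ if and only if
\[
\min\{\rho,\ \lceil\rho/2\rceil+2\}\le r\le\rho\le n .
\]
\end{theorem}

\begin{proof}
{\em Necessity.} By Lemma \ref{split}, we have $r\le\rho$ and may pass to the nonsingular pair on $R(X)$. The matrix $D^2$ commutes with $A$, which has distinct eigenvalues, so $D^2$ is diagonalizable. Its eigenspaces are invariant under $A$ and $X$. They split the pair into blocks of orders $s_i$ whose anti-commutators have ranks $r_i$, with $\sum s_i=\rho$ and $\sum r_i=r$. We claim that
\begin{equation}\label{block}
2r_i-s_i\ge\min\{s_i,4\}.
\end{equation}

If $s_i=1$, then $r_i=1$ and the claim holds. Consider a block of order $s=s_i\ge2$ on which $A$ has the eigenvalues $\mu_1,\ldots,\mu_s$, and write $D^2=\sigma^6I$ there. The pair $(A/\sigma,X/\sigma)$ is normalized on this block. Hence $\det(\sigma A^{-1})$ is a sixth root of unity, that is, $\sigma^{6s}=(\mu_1\cdots\mu_s)^6$. By Lemma \ref{L} and (G1), we have $L=0$. If (\ref{block}) failed, Proposition \ref{hidden} would apply to $\prod_j(\lambda-\sigma/\mu_j)$ and contradict (G2).

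Summing (\ref{block}) gives $2r-\rho\ge\min\{\rho,4\}$. Since $r$ is an integer, $r\ge\varphi(\rho)$.

{\em Sufficiency.} We may assume that $A$ is diagonal. If $r=\rho$, let $X$ agree with $A$ in $\rho$ diagonal positions and vanish elsewhere. Otherwise put $d=\rho-r\ge1$. The hypothesis gives $\lceil\rho/2\rceil+2\le\rho-d$, so $s=2d+4\le\rho$. On the first $s$ coordinates, take the solution of Theorem \ref{upper}. Its anti-commutator has rank exactly $\varphi(s)=d+4$, by the part already proved. Let $X$ agree with $A$ on the next $\rho-s$ coordinates and vanish on the rest. Then $X$ has rank $\rho$, and $AX+XA$ has rank $d+4+\rho-s=r$.
\end{proof}

\section{Numerical Examples}

The two examples show that both ends of the interval in Corollary \ref{within} occur.

\begin{example}
Let
\[
A_1=\begin{bmatrix}1&1\\1&0\end{bmatrix},\qquad
X_1=\begin{bmatrix}1&-1\\-1&0\end{bmatrix}.
\]
Then $A_1X_1A_1=X_1A_1X_1=\diag(-1,1)$ and $A_1X_1+X_1A_1=\diag(0,-2)$. With $Z=\diag(1,2,\ldots,m)$, the matrices $A=A_1\otimes Z$ and $X=X_1\otimes Z$ form a nonsingular pair with $n=2m$ and $r=m$. The eigenvalues $j(1\pm\sqrt5)/2$, $1\le j\le m$, of $A$ are real and distinct, so $t(A)=0$ and Theorem \ref{nonsing}(ii) holds with equality. This matrix satisfies (G1), so (G2) cannot be dropped from Theorem \ref{main}.
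\end{example}

\begin{example}
Let $A$ be the diagonal matrix of the first $n$ primes. By Lemma \ref{generic} and Theorem \ref{main}, the least rank of $AX+XA$ over the nonsingular solutions is as follows:
\[
\begin{array}{c|ccccccccccc}
n&1&2&3&4&5&6&7&8&9&10&100\\ \hline
r_{\min}&1&2&3&4&5&5&6&6&7&7&52
\end{array}
\]
A nonsingular solution with singular anti-commutator first appears at $n=6$, where $\kappa=-1$. To obtain one, choose $\sigma$ with $\sigma^6=-30030$, and take $\alpha$ and $\beta$ from Steps 1 and 2 of the proof of Proposition \ref{build}. Solve
\[
\sum_{i=1}^2\alpha_i\,\big[\,x_iv_a,\ y_i(\lambda-a),\ z_i(\lambda+a)\,\big]\beta
=\prod_{\mu\in\{2,3,5,7,11,13\}}\Big(\lambda-\frac\sigma\mu\Big).
\]
By Step 2, this linear system in six unknowns has a unique solution. Put
\[
W=\begin{bmatrix}
1&0&x_1&ax_1&y_1&-z_1\\
0&-1&x_2&ax_2&y_2&-z_2\\
1&-1&0&0&0&0\\
0&0&1&c&0&0\\
0&0&0&0&1&-1\\
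0&0&1&b&1&0
\end{bmatrix},\qquad
\begin{array}{l}
U=\diag(a,a,b,c,c,b),\\[4pt]
S=\diag(1,-1,1,-1,1,-1),\\[4pt]
D=WSW^{-1}.
\end{array}
\]
Then $(\sigma U^{-1}D,\ \sigma DU^{-1})$ is a nonsingular pair whose first member is similar to $A$. The third column of $W$ spans the null space of its anti-commutator.
\end{example}

\section{Conclusions}

The vanishing theorems of \cite{azdh} are the case $r=0$ of the sharp inequalities $\rank A^3X\le3r$ and $\rank XA^3\le3r$. For nonsingular $A$, the ratio $r/\rho$ can fall below $1/2$ only if the solution contains a scalar multiple of the tetrahedral pair (\ref{tet}). For generic $A$, a further obstruction raises the least value of $r$ to $\min\{\rho,\lceil\rho/2\rceil+2\}$, and this value is attained for every $\rho\le n$.

For a nonsingular matrix that has distinct eigenvalues but is not generic, Corollary \ref{within} leaves three possible values of $r_{\min}$, and we have not found a criterion that decides among them. For matrices with repeated eigenvalues, the exact minimum also remains to be determined.

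\end{document}
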